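# A DETERMINISTIC QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR THE VOLUME RADIUS OF POLYTOPES AND WELL-BOUNDED SPECTRAHEDRAL SHADOWS

Claude

*Autonomous unpublished manuscript*

The volumetric barrier measures the size of a semidefinite feasible region by the Jacobian of an affine map. We show that polynomial maps of polylogarithmic degree recover the volume of the region up to a factor $(1+\varepsilon)^n$, for any fixed $\varepsilon>0$. Let $\mathcal S\subset\mathbb R^n$ be a projection of the solution set of a strictly feasible $m\times m$ linear matrix inequality, and suppose that inner and outer radii for that solution set are known. We give a deterministic algorithm that computes $\mathrm{vol}(\mathcal S)^{1/n}$ within a factor $1+\varepsilon$, in time $\exp(O(\varepsilon^{-3/2}\ln^{7/2}(m/\varepsilon)))$ times a polynomial in the input size. The result appears to be new even for explicitly given polytopes. The main tool is a theorem that a positive semidefinite matrix function on Gaussian space, after slight smoothing, is very close to a sum of squares of low degree.

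*Key words.* Volumetric barrier, universal barrier, semidefinite programming, volume, deterministic algorithm, sums of squares.

**1. Introduction.** Let $\mathcal S=\{x\in\mathbb R^n\mid S(x)\succeq0\}$ be a bounded set with nonempty interior, where $S(x)$ is an $m\times m$ symmetric matrix depending affinely on $x$. Let $H(x)$ be the Hessian of $-\ln\det S(x)$. The volumetric barrier $V(x)=\frac12\ln\det H(x)$ is due to Vaidya (1996) in the polyhedral case, and to Nesterov and Nemirovskii (1994) in general. Anstreicher (2000) showed that its basic properties are the same in the two cases. It can be viewed as a computable substitute for the universal barrier $\ln\mathrm{vol}((\mathcal S-x)^\circ)$ of Nesterov and Nemirovskii, in which a convex body is replaced by an ellipsoid.

The substitution has two costs. The first is a larger self-concordance parameter. This cost is now known to be avoidable up to logarithms: Song and Zhang (2026) construct a reweighted volumetric barrier with parameter $O(n\ln^2(mn))$. The second is that volume is measured only crudely. At the analytic center, $V$ determines $\ln\mathrm{vol}(\mathcal S)$ to within $n\ln m$. We ask how far a deterministic construction can reduce this second error.

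Randomized algorithms approximate the volume of any convex body to small relative error in polynomial time (Dyer, Frieze and Kannan 1991). Much less is known for deterministic algorithms. If the body is given by an oracle, then exponentially many queries are needed even to achieve a factor $c^n$ (Bárány and Füredi 1987, 1988). A factor $(1+\varepsilon)^n$ is achievable in exponential time (Dadush and Vempala 2013, Dadush 2015). The lower bound does not apply when a description of the body is available. Barvinok and Rudelson (2021) give an estimate for standard-form polytopes whose error is exponential in the number of equations. The work closest to ours is the recent preprint arXiv:2612.17619, which treats explicitly listed polytopes by a Gaussian least squares method. For a list of length $n^2$ it obtains a factor $2^{O(n)}$ in time $2^{O(\ln^2n)}$, times a polynomial in the input size.

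Our aim is to replace $2^{O(n)}$ by $(1+\varepsilon)^n$, and at the same time to allow semidefinite constraints and auxiliary variables. Thus $\mathcal S$ may be a *spectrahedral shadow* $\{x\mid S(x,y)\succeq0\text{ for some }y\}$. We assume strict feasibility, and known inner and outer radii for the set of feasible pairs $(x,y)$. For fixed $\varepsilon$ we obtain the following, deterministically and in time quasi-polynomial in $m$:

- The volume of $\mathcal S$, within a factor $(1+\varepsilon)^n$.
- The same for every full-dimensional rational polytope given by $m$ inequalities, by $m$ vertices, or by a bounded extended formulation with $m$ inequalities.
- The value of the universal barrier for $\mathcal S$ at a given strictly feasible point, within an additive error $\varepsilon n$.

The starting point is the identity

$$V(x)+\frac n2=\min_B\Big\{\tfrac12E\big\|S(x)^{-1/2}S(x+Bg)S(x)^{-1/2}-I\big\|^2-\ln|\det B|\Big\},$$

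where $g$ is a standard Gaussian vector. It holds because the expectation equals $\mathrm{tr}(B^TH(x)B)$. So $V$ rewards the log-Jacobian of an affine map of $g$, while keeping the slack matrix near a constant positive definite matrix. We replace the affine map by a triangular polynomial map, and the constant matrix by a sum of squares. This gives a hierarchy of semidefinite programs, indexed by the degree.

Several ingredients are familiar. Triangular maps go back to Knothe (1957), and El Moselhy and Marzouk (2012) optimize over polynomial maps to compute normalizing constants. Sums of squares are used to certify polynomial decision rules by Bampou and Kuhn (2011), and in a different hierarchy for volumes by Henrion, Lasserre and Savorgnan (2009).

The new point is that polylogarithmic degree suffices. The difficulty is that with auxiliary variables the slack matrix can be polynomially larger than its mean, so it must be approximated to inverse polynomial relative accuracy. Lee, Raghavendra and Steurer (2015) approximate positive semidefinite functions on the discrete cube by squares of low degree, but their degree is polynomial in the inverse accuracy. We show that after smoothing the dependence is polylogarithmic (Theorem 3.4).

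The paper is organized as follows. Section 2 collects facts about Gaussian space and sums of squares. The results are stated in §3. We prove the approximation theorem for sums of squares in §4. In §5 we define the volume program, bound its value from both sides, and deduce the algorithms.

**2. Preliminaries.** For matrices $A$ and $B$ we write $A\cdot B=\mathrm{tr}(AB^T)$, and $A\otimes B$ for the Kronecker product. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or the Euclidean norm of a vector. We abbreviate "symmetric positive semidefinite" to psd. For real $t$, let $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

Throughout, $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^n$. Their density is $\gamma$, and their entropy is $c_n=-E\ln\gamma(g)=\frac n2\ln(2\pi e)$. The one-dimensional density $\varphi$ and distribution function $\Phi$ satisfy the standard bounds

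$$\sqrt{2/\pi}\le\frac{\varphi(t)}{1-\Phi(|t|)}\le1+|t|.\tag{1}$$

For a function $F$ with scalar, vector or matrix values, let $\|F\|_q=(E\|F(g)\|^q)^{1/q}$.

Let $h_\alpha$, $\alpha\in\mathbb N^n$, be the monic Hermite polynomials. They have integer coefficients, are orthogonal in $L^2(\gamma)$, and satisfy $Eh_\alpha^2=\alpha!$. Let $\Pi_j$ be the orthogonal projection onto the span of those of degree $j$, and let $\Pi_{\le j}=\Pi_0+\dots+\Pi_j$. For complex $\rho$ with $|\rho|\le1$, the Ornstein–Uhlenbeck operator is

$$U_\rho=\sum_{j\ge0}\rho^j\Pi_j .$$

These operators act entrywise on vectors and matrices, and $U_\rho U_{\rho'}=U_{\rho\rho'}$. Parts (1)–(3) below are standard; see Janson (1997). Part (4) is the $L^4\to L^4$ case of complex hypercontractivity (Weissler 1979, Epperson 1989).

**PROPOSITION 2.1.** *Let $F\in L^2(\gamma)$, and let $v$ be a scalar function.*

1. *For $0\le\rho\le1$, $(U_\rho F)(g)=E_{g'}F(\rho g+\sqrt{1-\rho^2}\,g')$. In particular $U_\rho$ preserves expectations and does not increase $\|\cdot\|_q$ for $q\ge1$.*
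2. *For $0\le\rho\le1$, $\|U_\rho F-\Pi_{\le j}U_\rho F\|_2\le\rho^{j+1}\|F\|_2$.*
3. *If $v$ is continuously differentiable in its $i$th variable and $v,\partial_iv\in L^2(\gamma)$, then $\partial_i\Pi_jv=\Pi_{j-1}\partial_iv$ for $j\ge1$.*
4. *If $\rho$ is complex, $|\rho|<1$ and $\big|\arg\frac{1-\rho}{1+\rho}\big|\le\pi/3$, then $\|U_\rho v\|_4\le\|v\|_4$.*

Fix integers $p$ and $d$, and let $h(g)$ be the column vector of all $h_\alpha(g)$ of degree at most $d$. For a symmetric matrix $G$ of the appropriate order, define the $p\times p$ polynomial matrix

$$P_G(g)=(h(g)\otimes I)^T\,G\,(h(g)\otimes I).$$

Let $\mathrm{SOS}_d=\{P_G\mid G\succeq0\}$. This is a convex cone, and its members are psd at every point.

**PROPOSITION 2.2.** *If $Q$ is a $p\times p$ polynomial matrix of degree at most $d$, then $Q^TQ\in\mathrm{SOS}_d$. If $P\in\mathrm{SOS}_d$ and $0\le\rho\le1$, then $U_\rho P\in\mathrm{SOS}_d$.*

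**PROOF.** For the first claim write $Q(g)=B(h(g)\otimes I)$ and take $G=B^TB$. For the second, write $h(\rho g+\sqrt{1-\rho^2}g')=\Lambda(g')h(g)$, where $\Lambda$ is a polynomial matrix. Then $U_\rho P_G=P_{G'}$ with $G'=E[(\Lambda\otimes I)^TG(\Lambda\otimes I)]\succeq0$. $\square$

**3. Main results.** Let $A_1,\dots,A_{n+k}$ and $C$ be rational symmetric $m\times m$ matrices, with $k\ge0$. For $z=(x,y)\in\mathbb R^n\times\mathbb R^k$ let

$$S(z)=\sum_{i=1}^{n+k}z_iA_i-C,\qquad\hat{\mathcal S}=\{z\mid S(z)\succeq0\},\qquad\mathcal S=\{x\mid(x,y)\in\hat{\mathcal S}\text{ for some }y\}.$$

We call this description *well bounded* if two conditions hold. First, $S(z)\succ0$ for some $z$. Second, we are given rationals $0<r<R$ such that $\hat{\mathcal S}$ contains some ball of radius $r$ and lies in the ball of radius $R$ about the origin. Let $L$ be the bit size of the input, including $r$, $R$ and the tolerance $\varepsilon$. Boundedness forces the $A_i$ to be linearly independent, so $n+k\le m^2$. Put

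$$T(m,\varepsilon)=\exp\big(O(\varepsilon^{-3/2}\ln^{7/2}(m/\varepsilon))\big).$$

All implied constants in the paper are absolute, and running times count bit operations.

**THEOREM 3.1.** *Given a well-bounded description of $\mathcal S\subset\mathbb R^n$ and a rational $0<\varepsilon\le1/2$, a deterministic algorithm computes a number $v$ with*

$$|v-\ln\mathrm{vol}(\mathcal S)|\le\varepsilon n$$

*in time $T(m,\varepsilon)L^{O(1)}$.*

The running time remains quasi-polynomial when $1/\varepsilon$ is polylogarithmic in $m$. For $m$ polynomial in $n$, the volume is therefore obtained within a factor $e^{o(n)}$ in quasi-polynomial time. The theorem gives neither polynomial time nor a small relative error in the volume itself. Table 1 compares it with the deterministic bounds discussed in §1.

TABLE 1. Deterministic volume approximation, for fixed $\varepsilon$. Polynomial factors in the input size are omitted.

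| Method | Input | Factor | Time |
|---|---|---|---|
| $V$ at the analytic center | spectrahedron | $O(m)^n$ | polynomial |
| Dadush and Vempala; Dadush | oracle | $(1+\varepsilon)^n$ | $2^{O(n)}$ |
| arXiv:2612.17619 | explicit polytope, $m=n^2$ | $2^{O(n)}$ | $2^{O(\ln^2n)}$ |
| Theorem 3.1 | well-bounded shadow | $(1+\varepsilon)^n$ | $2^{O(\ln^{7/2}m)}$ |

For polytopes no radii need be supplied.

**COROLLARY 3.2.** *Let $\mathcal P\subset\mathbb R^n$ be a full-dimensional polytope, given as a rational linear image of a rational polytope defined by equations and $m$ inequalities. For $0<\varepsilon\le1/2$, $\ln\mathrm{vol}(\mathcal P)$ can be computed deterministically within $\varepsilon n$ in time $T(m,\varepsilon)L^{O(1)}$.*

This covers polytopes given by inequalities, polytopes given by vertices (images of a simplex), and zonotopes (images of a cube). As an example, the number of linear extensions of an $n$-element poset is $n!$ times the volume of its order polytope (Stanley 1986). For fixed $\varepsilon$ it can therefore be approximated within $(1+\varepsilon)^n$ in deterministic quasi-polynomial time.

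The next corollary concerns the function for which $V$ is a substitute. It is a statement about values only, not derivatives.

**COROLLARY 3.3.** *Given a well-bounded description, a rational point $(x,y)$ with $S(x,y)\succ0$, and $0<\varepsilon\le1/2$, the universal barrier $\ln\mathrm{vol}((\mathcal S-x)^\circ)$ can be computed deterministically within $\varepsilon n$ in time $T(m,\varepsilon)L^{O(1)}$. Here $L$ includes the size of $(x,y)$.*

These results rest on the following theorem, in which the degree does not depend on $n$.

**THEOREM 3.4.** *Let $F$ be a measurable function on $\mathbb R^n$ whose values are $p\times p$ psd matrices, with $\|F\|_2<\infty$. Let $0<\varepsilon,\theta\le1/2$ and $\rho=e^{-\varepsilon}$. Then there is $P\in\mathrm{SOS}_d$ with*

$$\|U_\rho F-P\|_2\le\theta\|F\|_2,\qquad d=O\Big(\Big(\frac{\ln(1/\theta)}{\varepsilon}\Big)^{3/2}\ln\frac p{\varepsilon\theta}\Big).$$

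**4. Sums of squares.** To prove Theorem 3.4 we write $F=W^2$ with $W$ psd, and smooth $W$. The square of the smoothed function is nearly the square of a polynomial. The part of the smoothed $F$ that it misses is a matrix variance, which is again psd, so the step can be repeated. The first lemma shows that each repetition shrinks the remainder by a fixed factor, however slight the smoothing.

**LEMMA 4.1.** *Let $X$ be a random psd matrix with $E\|X^2\|^2<\infty$, and let $D=E[X^2]-(EX)^2$. Then $D\succeq0$ and $\|D\|^2\le\frac12E\|X^2\|^2$.*

**PROOF.** Let $B=(E[X^2])^{1/2}$. We have $D=E[(X-EX)^2]$, and hence

$$0\preceq D\preceq B^2,\qquad E[(X-B)^2]=D+(EX-B)^2\succeq D.$$

Since the inner product of two psd matrices is nonnegative, it follows that $\|D\|\le\|B^2\|$ and

$$\|D\|^2\le D\cdot B^2\le E[(X-B)^2\cdot B^2]=E\|(X-B)B\|^2.\tag{2}$$

Let $u_i$ and $w_j$ be orthonormal eigenvectors of $X$ and $B$, with eigenvalues $\lambda_i\ge0$ and $\beta_j\ge0$. Then

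$$u_i^T(X-B)Bw_j=(\lambda_i-\beta_j)\beta_j\,u_i^Tw_j,\qquad u_i^T(X^2-B^2)w_j=(\lambda_i-\beta_j)(\lambda_i+\beta_j)\,u_i^Tw_j.$$

Squaring and summing over $i,j$ gives $\|(X-B)B\|\le\|X^2-B^2\|$. Because $E[X^2]=B^2$, (2) now yields

$$\|D\|^2\le E\|X^2-B^2\|^2=E\|X^2\|^2-\|B^2\|^2\le E\|X^2\|^2-\|D\|^2.\qquad\square$$

To approximate a square in $L^2$ we approximate its root in $L^4$. Truncating the Hermite series does not work in $L^4$ when $\rho$ is near 1, so we re-expand the series by a conformal map. Conformal maps of the region in Proposition 2.1(4) are used for related polynomial inequalities by Eskenazis and Ivanisvili (2020).

**LEMMA 4.2.** *Let $0<\delta\le1$ and $\beta=(\delta/3)^{3/2}$. For every real $v\in L^4(\gamma)$ and every integer $d\ge0$ there is a real polynomial $q$ of degree at most $d$ with*

$$\|U_{e^{-\delta}}v-q\|_4\le\beta^{-1}e^{-\beta d}\|v\|_4.$$

**PROOF.** Define $\psi$ on the open unit disc by

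$$\frac{1-\psi(w)}{1+\psi(w)}=\Big(\frac{1-w}{1+w}\Big)^{2/3},$$

using the principal branch. Then $\psi$ is holomorphic, is real on the real axis, and has $\psi(0)=0$. Its values satisfy the conditions of Proposition 2.1(4).

The map $w\mapsto U_{\psi(w)}v=\sum_j\psi(w)^j\Pi_jv$ is holomorphic with values in $L^2$. Write its Taylor series as $\sum_lw^lq_l$. Since $\psi^j$ vanishes to order at least $j$ at the origin, $q_l$ is a real combination of $\Pi_0v,\dots,\Pi_lv$. It is therefore a real polynomial of degree at most $l$. We have $\|U_{\psi(w)}v\|_4\le\|v\|_4$ on the whole disc, so Cauchy's formula, on circles of radius tending to 1, gives $\|q_l\|_4\le\|v\|_4$.

The equation $\psi(w_0)=e^{-\delta}$ has a solution $w_0\in(0,1)$, determined by $(1-w_0)/(1+w_0)=\tanh(\delta/2)^{3/2}$. Since $\tanh(\delta/2)\ge\delta/3$, we have $1-w_0\ge\beta$. With $q=\sum_{l\le d}w_0^lq_l$ the error is at most

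$$\frac{w_0^{d+1}}{1-w_0}\|v\|_4\le\beta^{-1}e^{-\beta d}\|v\|_4.\qquad\square$$

**PROOF OF THEOREM 3.4.** We may assume that $\|F\|_2=1$. Let $N=\lceil2\log_2(2/\theta)\rceil$, $\delta=\varepsilon/N$ and $U=U_{e^{-\delta}}$, so that $U^N=U_\rho$. Starting from $F_0=F$, define

$$W_j=F_j^{1/2},\qquad F_{j+1}=UF_j-(UW_j)^2.$$

For almost every $g$, Lemma 4.1 applies to the random matrix $X=W_j(e^{-\delta}g+\sqrt{1-e^{-2\delta}}\,g')$, and its variance $D$ is $F_{j+1}(g)$. Thus $F_{j+1}$ is psd almost everywhere. Taking the expectation over $g$ gives $\|F_{j+1}\|_2^2\le\frac12\|F_j\|_2^2$. Unwinding the recursion, we obtain

$$U_\rho F=F_N+\sum_{j=0}^{N-1}U^{N-1-j}\big[(UW_j)^2\big],\qquad\|F_N\|_2\le2^{-N/2}\le\theta/2.\tag{3}$$

Each entry of $W_j$ has $L^4$ norm at most 1, because its fourth power is at most $\mathrm{tr}(W_j^4)=\|F_j\|^2$. The same bound then holds for the entries of $UW_j$. Let

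$$\sigma=\frac{\theta}{6Np^2},\qquad\beta=(\delta/3)^{3/2},\qquad d=\Big\lceil\frac1\beta\ln\frac1{\beta\sigma}\Big\rceil.$$

This $d$ has the stated order. By Lemma 4.2 there is a symmetric polynomial matrix $Q_j$ of degree at most $d$ whose entries are within $\sigma$, in $L^4$, of those of $UW_j$. The entries of $Q_j$ have $L^4$ norm at most 2. By Hölder's inequality each entry of $(UW_j)^2-Q_j^2$ has $L^2$ norm at most $3p\sigma$, and so

$$\|(UW_j)^2-Q_j^2\|_2\le3p^2\sigma=\frac\theta{2N}.\tag{4}$$

Let $P=\sum_{j=0}^{N-1}U^{N-1-j}[Q_j^2]$. Then $P\in\mathrm{SOS}_d$ by Proposition 2.2, and (3) and (4) give $\|U_\rho F-P\|_2\le\theta$. $\square$

**5. Volume.** We first normalize the description, so that the degree will not depend on the bit size of the data. Let $M=4m^3$, and let $\mathcal B$ denote the Euclidean unit ball.

**LEMMA 5.1.** *In time $L^{O(1)}$, a well-bounded description can be transformed into a rational description, with the same $m$, $n$ and $k$, for which*

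$$\mathcal B\subset\hat{\mathcal S}\subset M\mathcal B,\qquad I\preceq S(0)\preceq4I.\tag{5}$$

*The transformation multiplies $\mathrm{vol}(\mathcal S)$ by a known positive rational.*

**PROOF.** Symmetric Gaussian elimination provides a separation oracle for $\hat{\mathcal S}$. The shallow-cut ellipsoid method (Grötschel, Lovász and Schrijver 1988, §4.6) finds in polynomial time a rational ellipsoid

$$\{z\mid(z-\bar z)^T\Gamma^{-1}(z-\bar z)\le1\}\subset\hat{\mathcal S}$$

whose dilation about $\bar z$ by the factor $\sqrt{n+k}\,(n+k+1)\le2m^3$ contains $\hat{\mathcal S}$.

Factor $\Gamma=YDY^T$, with $Y$ unit lower triangular and $D$ diagonal. Choose a positive rational diagonal $\Delta$ with $D/4\preceq\Delta^2\preceq D$. The substitution $z=\bar z+Y\Delta z'$ gives the first part of (5). Since $Y\Delta$ is lower triangular, $x$ depends only on $x'$, and the volume of the projection is divided by $\prod_{i\le n}\Delta_{ii}$.

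The origin is now an interior point of $\hat{\mathcal S}$, so $S(0)\succ0$. A factorization of $S(0)$ of the same kind gives a rational congruence that achieves the second part of (5). $\square$

From now on we assume (5). It implies $\mathcal B\subset\mathcal S\subset M\mathcal B$ in $\mathbb R^n$. It also implies that $\sum_iz_iA_i$ has spectral norm at most $4\|z\|$, because $S(\pm z/\|z\|)\succeq0$. We may assume that $1/\varepsilon$ is an integer. Let $\kappa=m/\varepsilon$ and $\eta=\varepsilon^2/n$.

Next we replace the logarithm by a piecewise linear function. Let $a_j=\eta(1+\varepsilon)^j$ for $j=0,\dots,s$, where $s$ is the least integer with $a_s\ge3M/\varepsilon$. Choose rationals $b_j$ with $0\le b_j-(\ln a_j-1)\le\varepsilon$, and define

$$\ell(t)=\min_{0\le j\le s}\{t/a_j+b_j\}.$$

Each of these lines lies above a tangent of the logarithm. Also $b_0\le0$, and every $b_j\ge\ln\eta-1\ge-1/\eta$. Hence

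$$\ell(t)\ge\ln t\quad(t>0),\qquad|\ell(t)|\le(1+t)/\eta\quad(t\ge0).\tag{6}$$

In the other direction, for every real $t$,

$$\ell(t)\le\ln(t_++\eta)+2\varepsilon+\frac{\varepsilon t_+}{3M}.\tag{7}$$

To verify (7), use $j=0$ if $t<a_0$, use $j=s$ if $t>a_s$, and otherwise use a $j$ with $a_j\le t\le(1+\varepsilon)a_j$.

For $z\in\mathbb R^{n+k}$ and $J,\tau\in\mathbb R^n$, let $F(z,J,\tau)$ be the block diagonal matrix with blocks

$$S(z);\qquad J_i\quad(1\le i\le n);\qquad J_i/a_j+b_j-\tau_i\quad(1\le i\le n,\ 0\le j\le s).$$

Thus $F(z,J,\tau)\succeq0$ exactly when $z\in\hat{\mathcal S}$, $J\ge0$, and $\tau_i\le\ell(J_i)$ for all $i$. The function $F$ is affine. Its order $p$, the norm of its constant term, and the norm of its linear part are all at most $\kappa^{O(1)}$.

We now define the *volume program of degree $d$*. Its variables are a symmetric matrix $G$ and the Hermite coefficients of polynomial maps $z(g)=(x(g),y(g))$ and $\tau(g)$ of degree at most $2d$. The map $x$ is required to be triangular: $x_i$ depends only on $g_1,\dots,g_i$. Writing $J_i=\partial_ix_i$, the program is

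$$\begin{aligned}\omega_d=\max\quad&\sum_{i=1}^nE\,\tau_i\\ \text{subject to}\quad&\|F(z,J,\tau)-P_G\|_2\le\eta,\\&\|\tau_i\|_2\le5M/\eta,\quad i=1,\dots,n,\\&G\succeq0.\end{aligned}\tag{8}$$

The objective is linear. After squaring, the norm constraints are convex quadratic inequalities with rational coefficients. So (8) can be written as a semidefinite program.

The next theorem shows that (8) cannot substantially overestimate the volume, whatever the degree.

**THEOREM 5.2.** *Assume (5). Then $\omega_d+c_n\le\ln\mathrm{vol}(\mathcal S)+10\varepsilon n$ for every $d$.*

**PROOF.** Consider a feasible solution, and let $\mu(g)=\|F(z(g),J(g),\tau(g))-P_G(g)\|$. Then $E\mu\le\|\mu\|_2\le\eta$. Since $P_G(g)\succeq0$, at every $g$ we have

$$S(z)\succeq-\mu I,\qquad(J_i)_-\le\mu,\qquad\tau_i\le\ell(J_i)+\mu.\tag{9}$$

Because $S(0)\succeq I$, the first inequality gives

$$S\Big(\frac z{1+\mu}\Big)=\frac{S(z)+\mu S(0)}{1+\mu}\succeq0.$$

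Therefore

$$x(g)\in(1+\mu(g))\mathcal S,\qquad\|z\|_2\le2M.\tag{10}$$

The map $x$ need not be injective, so we correct it. Let $\tilde x=x+u$, where

$$u_i(g)=\eta g_i+\int_0^{g_i}J_i(g_1,\dots,g_{i-1},t)_-\,dt.$$

Then $\tilde x$ is triangular, and $\partial_i\tilde x_i=(J_i)_++\eta$. For any function $f\ge0$ of one variable, Fubini's theorem and (1) give

$$E\Big|\int_0^{g_i}f(t)\,dt\Big|=\int_{\mathbb R}f(t)\big(1-\Phi(|t|)\big)\,dt\le\sqrt{\pi/2}\;Ef(g_i).$$

Together with (9) this yields $E|u_i|\le3\eta$.

Let $|x|_{\mathcal S}=\inf\{t>0\mid x\in t\mathcal S\}$ be the gauge of $\mathcal S$. Since $\mathcal B\subset\mathcal S$, (10) implies $|\tilde x|_{\mathcal S}\le1+\mu+\|u\|$. Hence

$$E(|\tilde x|_{\mathcal S}-1)_+\le\eta+3n\eta\le4\varepsilon^2.\tag{11}$$

Now let $w(x)=\exp(-(n/\varepsilon)(|x|_{\mathcal S}-1)_+)$. Integrating over the level sets of $w$, we find that

$$\int w(x)\,dx=\mathrm{vol}(\mathcal S)\int_0^\infty\Big(1+\frac{\varepsilon t}n\Big)^ne^{-t}\,dt\le\frac{\mathrm{vol}(\mathcal S)}{1-\varepsilon}.\tag{12}$$

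For fixed $g_1,\dots,g_{i-1}$, the function $\tilde x_i$ is a $C^1$ increasing bijection of the real line. Changing one variable at a time, in the order $g_n,\dots,g_1$, gives

$$\int w(x)\,dx=E\Big[\frac{w(\tilde x(g))\prod_i((J_i)_++\eta)}{\gamma(g)}\Big].$$

Take logarithms and apply Jensen's inequality. By (11), (12) and $-\ln(1-\varepsilon)\le2\varepsilon$,

$$\sum_iE\ln((J_i)_++\eta)+c_n\le\ln\mathrm{vol}(\mathcal S)+2\varepsilon+4\varepsilon n.\tag{13}$$

Finally, Gaussian integration by parts and (10) give $EJ_i=E[g_ix_i]\le2M$, so $E(J_i)_+\le2M+\eta\le3M$. From (7) and (9),

$$E\tau_i\le E\ln((J_i)_++\eta)+3\varepsilon+\eta.$$

Summing over $i$ and using (13), the total error is at most $7\varepsilon n+2\varepsilon+\varepsilon^2\le10\varepsilon n$. $\square$

For the opposite inequality we smooth the Knothe map of $\mathcal S$. By convexity the smoothed map still takes values in $\mathcal S$, and by concavity of the logarithm its mean log-Jacobian falls by at most $\varepsilon n$.

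**THEOREM 5.3.** *Assume (5). There is an absolute constant $c$ such that if $d\ge c\,\varepsilon^{-3/2}\ln^{5/2}\kappa$, then $\omega_d+c_n\ge\ln\mathrm{vol}(\mathcal S)-\varepsilon n$.*

**PROOF.** For the uniform distribution on $\mathcal S$, let $q_i(\cdot\mid x_1,\dots,x_{i-1})$ be the conditional density of the $i$th coordinate given the earlier ones. Define $x_i^*(g)$ recursively as the $\Phi(g_i)$-quantile of $q_i(\cdot\mid x_1^*,\dots,x_{i-1}^*)$. Then $x^*$ is triangular, and $x^*(g)$ is uniform on $\mathcal S$.

By the Brunn–Minkowski inequality each $q_i$ is log-concave. It is therefore positive and continuous in the interior of its support, which is an interval of length at most $2M$. So $x_i^*$ is $C^1$ in $g_i$, and

$$J_i^*:=\partial_ix_i^*=\frac{\varphi(g_i)}{q_i(x_i^*\mid x_1^*,\dots,x_{i-1}^*)},\qquad\prod_{i=1}^nJ_i^*=\gamma(g)\,\mathrm{vol}(\mathcal S).$$

We need an upper bound on $J_i^*$. Let $\phi(t)$ be the value of $q_i$ at its $t$-quantile. The one-sided derivative of $\phi$ is that of $\ln q_i$ at the quantile, so $\phi$ is concave on $(0,1)$. Its supremum is at least $1/(2M)$, and hence $\phi(t)\ge\min\{t,1-t\}/(2M)$. With (1) this gives

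$$0<J_i^*\le2M(1+|g_i|),\qquad\|J_i^*\|_2\le4M.$$

The functions $\ln J_i^*$ have integrable positive parts and an integrable sum. Each is therefore integrable, and

$$\sum_iE\ln J_i^*=\ln\mathrm{vol}(\mathcal S)-c_n.\tag{14}$$

Let $y^*(g)$ be the point of least norm with $z^*(g)=(x^*(g),y^*(g))\in\hat{\mathcal S}$. This choice is measurable, and $\|z^*(g)\|\le M$. Put $\rho=e^{-\varepsilon}$, and define

$$\tau_i^*=\ell(\rho J_i^*),\qquad F^*=F(z^*,\rho J^*,\tau^*).$$

Then $F^*$ is psd at every $g$. By (6), $\|\tau_i^*\|_2\le5M/\eta$, and consequently $\|F^*\|_2\le\kappa^{O(1)}$.

Our solution of (8) is

$$z=\Pi_{\le2d}U_\rho z^*,\qquad\tau=\Pi_{\le2d}U_\rho\tau^*.$$

The Hermite expansion of $x_i^*$ involves only $g_1,\dots,g_i$, so $x$ is triangular. Also $\|\tau_i\|_2\le\|\tau_i^*\|_2\le5M/\eta$. Proposition 2.1(3) gives

$$J_i=\partial_ix_i=\Pi_{\le2d-1}U_\rho(\rho J_i^*).$$

Since $F$ is affine, $U_\rho F^*=F(U_\rho z^*,U_\rho(\rho J^*),U_\rho\tau^*)$. By Proposition 2.1(2),

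$$\|F(z,J,\tau)-U_\rho F^*\|_2\le\kappa^{O(1)}e^{-2\varepsilon d}\le\eta/2$$

when $c$ is large enough.

Now apply Theorem 3.4 to $F^*$, with $\theta=\kappa^{-O(1)}$ chosen so that $\theta\|F^*\|_2\le\eta/2$. Since $p\le\kappa^{O(1)}$, the degree required is $O(\varepsilon^{-3/2}\ln^{5/2}\kappa)$. For large enough $c$ we obtain $G\succeq0$ with $\|U_\rho F^*-P_G\|_2\le\eta/2$. Thus $(z,\tau,G)$ is feasible in (8). By (6) and (14), its objective value is

$$\sum_iE\tau_i^*\ge\sum_iE\ln(\rho J_i^*)=\ln\mathrm{vol}(\mathcal S)-c_n-\varepsilon n.\qquad\square$$

**PROOF OF THEOREM 3.1.** Apply Lemma 5.1, and form (8) with an integer $d=O(\varepsilon^{-3/2}\ln^{5/2}\kappa)$ that satisfies Theorem 5.3. There are at most $(n+1)^{2d}$ Hermite polynomials of degree at most $2d$, and their products have integer Hermite coefficients of $O(d\ln d)$ bits. Since $n\le m^2$, the program can be written down in time $T(m,\varepsilon)L^{O(1)}$. Let $L'$ be its bit size.

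We check that the feasible region is itself well bounded.

*Outer radius.* By (10) and the constraints on $\tau$, the Hermite coefficients of $z$ and $\tau$ are at most $\kappa^{O(1)}$ in absolute value. Also $\|J_i\|_2\le\sqrt{2d}\,\|x_i\|_2$. Since $Eh_\alpha^2\ge1$,

$$\mathrm{tr}\,G\le E\,\mathrm{tr}\,P_G\le\sqrt p\,\big(\|F(z,J,\tau)\|_2+\eta\big)\le\kappa^{O(1)}.$$

*Inner radius.* Take $z=0$ and $\tau_i=\ell(0)$. Then $F(z,J,\tau)$ is a constant psd matrix, so it equals $P_{G_0}$ for an explicit $G_0\succeq0$. All norm constraints hold with slack at least $\eta$. Adding a small multiple of the identity to $G_0$ gives the center of a feasible ball of radius $2^{-(L')^{O(1)}}$.

The region has an exact separation oracle. The ellipsoid method (Grötschel, Lovász and Schrijver 1988, Chapter 4) therefore computes $\omega_d$ within $\varepsilon$ in time $(L')^{O(1)}$. Add $c_n$, and correct for the volume factor in Lemma 5.1, evaluating these logarithms to total error $\varepsilon$. By Theorems 5.2 and 5.3 the result is within $12\varepsilon n$ of $\ln\mathrm{vol}(\mathcal S)$. Running the algorithm with $\varepsilon/12$ in place of $\varepsilon$ proves the theorem. $\square$

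**PROOF OF COROLLARY 3.2.** Linear programming finds the affine hull of the given polytope, and the inequalities that hold with equality on all of it. Discard those inequalities. Since $\mathcal P$ is full-dimensional, the affine hull has rational coordinates $(x,y)$ in which the given linear map is $(x,y)\mapsto x$. The remaining inequalities define a strictly feasible diagonal $S(x,y)$. A full-dimensional rational polytope has computable inner and outer radii of polynomial bit size, so Theorem 3.1 applies. $\square$

**PROOF OF COROLLARY 3.3.** Let $S_0=S(x,y)\succ0$. By semidefinite duality, $\xi\in(\mathcal S-x)^\circ$ if and only if there is a symmetric $Z$ with

$$Z\succeq0,\qquad S_0\cdot Z\le1,\qquad A_i\cdot Z=-\xi_i\quad(i\le n),\qquad A_i\cdot Z=0\quad(i>n).$$

The $A_i$ are independent, so the subspace defined by the last group of equations has rational coordinates whose first $n$ components are $\xi$. The first two conditions then form a linear matrix inequality of order $m+1$ in these coordinates.

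This description is well bounded. An outer radius follows from $\mathrm{tr}\,Z\le1/\lambda_{\min}(S_0)$. For an inner radius, let $\bar z$ be the analytic center of $\hat{\mathcal S}$, and let $\bar Z=S(\bar z)^{-1}/(2m)$. The optimality conditions at $\bar z$ give $A_i\cdot\bar Z=0$ for all $i$, and hence $S_0\cdot\bar Z=S(\bar z)\cdot\bar Z=1/2$. Since $\|\bar z\|\le R$, we have $\lambda_{\min}(\bar Z)\ge2^{-L^{O(1)}}$. So $\bar Z$ is strictly feasible, and is the center of a feasible ball of computable radius $2^{-L^{O(1)}}$. Theorem 3.1 now applies to $(\mathcal S-x)^\circ$. $\square$
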